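# A short proof of Rosenthal's convergence bound for the James-Stein Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Summary.** Rosenthal (1996, Theorem 4) gave an explicit total variation bound for a Gibbs sampler on a normal hierarchical model with $K$ observations of known variance, a flat prior on the mean, and an $IG(a,b)$ prior on the variance component, where $b>0$ and $a>-\frac{K-1}{2}$. We give a short, self-contained proof of a sharper bound under the same assumptions. Jensen's inequality shows that the minorization condition holds for every initial distribution under which the drift function is small *on average*. Doeblin's subtraction argument then applies at every iteration after a deterministic burn-in, so that no coupled chains, return times or weighted norms are needed. In Rosenthal's baseball example, with his prior and starting point, the guarantee improves from 140 iterations to 12.

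## 1. Introduction.

A user of the Gibbs sampler would like to know how many iterations bring it close to its target. Rosenthal (1996) answered this question, with explicit constants, for a hierarchical model connected with James-Stein estimation (Efron and Morris, 1975). His proof has three parts. A moment computation gives a drift condition for a function $f$. Successive infima of conditional densities give a minorization condition on the set $\{f\le d\}$. Finally, Theorem 12 of Rosenthal (1995) turns these conditions into a bound. That theorem is proved by coupling two copies of the chain and controlling the number of their simultaneous visits to $\{f\le d\}$.

The last part has since been simplified. Rosenthal (2002) shortened the coupling argument. Hairer and Mattingly (2011), Cañizo and Mischler (2021) and Qin (2024, Theorem 1.3.5) obtained related bounds from a contraction in a weighted distance, with a parameter that balances drift against minorization. There is also later work on this particular model. Yang and Rosenthal (2017) and Davis and Hobert (2020) studied versions of the sampler for large $K$, and Sixta, Rosenthal and Brown (2026) estimated the convergence of a variant by simulation.

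In this paper we show that, for this sampler, the random visits to $\{f\le d\}$ need not be considered at all. The transition density dominates the exponential of a quadratic function of the current state. By Jensen's inequality, it therefore has a common lower bound after averaging over *any* distribution with $\mathbf Ef\le d$. This is quicker to prove than the original minorization, and its constant is at least as large. After we subtract a suitable multiple of the lower bound and renormalize, we again have $\mathbf Ef\le d$, so the step can be repeated indefinitely.

The subtraction is Doeblin's classical argument. The idea of keeping the remainder inside a fixed class of measures is familiar from work on expanding maps (e.g. Sulku, 2012; Korepanov, Kosloff and Melbourne, 2016). A hypothesis on all measures satisfying a moment bound appears in the "local coupling condition" of Cañizo and Mischler (2021), which is the closest earlier formulation we know. The drift function and its rate $\lambda$ are Rosenthal's, and our Lemma 2 condenses his computation. Our contribution is the averaged minorization (Lemma 3), and the observation that it reduces the whole theorem to Doeblin's argument.

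Section 2 describes the sampler and states Rosenthal's bound. Section 3 derives the bound from two lemmas, which are proved in the Appendix. No result on the convergence of Markov chains is assumed.

## 2. The model.

We are given $V>0$ and data $Y_1,\dots,Y_K$. The model, with conditional independence at each level, is

$$Y_i\,|\,\theta_i\sim N(\theta_i,V),\qquad \theta_i\,|\,\mu,A\sim N(\mu,A),$$

with a flat prior on $\mu$ and a prior density proportional to $A^{-a-1}e^{-b/A}$ on $A>0$. We assume that

$$b>0,\qquad s:=a+\tfrac{K-1}{2}>0 .$$

Let $\pi$ be the posterior distribution of $x=(A,\mu,\theta_1,\dots,\theta_K)$, which is proper by Lemma 2 below. Write $IG(s,b;t)=b^se^{-b/t}/(\Gamma(s)t^{s+1})$ for the inverse gamma density, $\Phi$ for the standard normal distribution function, and $\overline\theta,\overline Y$ for averages over $i$.

With $S=\sum(\theta_i-\overline\theta)^2$, the sampler moves from $x$ to $x'$ by drawing in turn

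$$A'\sim IG\left(s,\,b+\frac S2\right),\qquad \mu'\sim N\left(\overline\theta,\frac{A'}{K}\right),\qquad \theta_i'\sim N\left(\frac{\mu'V+Y_iA'}{V+A'},\frac{A'V}{V+A'}\right),$$

the $\theta_i'$ being conditionally independent. We call this kernel $P$, and its iterates $x^{(0)},x^{(1)},\dots$. The two blocks $(A,\mu)$ and $\theta$ are drawn from their conditional distributions under $\pi$, so $\pi P=\pi$. We write $\nu(f)=\int f\,d\nu$, and $\|\nu-\nu'\|=\sup_E|\nu(E)-\nu'(E)|$ for total variation distance.

Rosenthal's bound involves

$$f(x)=\sum_{i=1}^K(\theta_i-\overline Y)^2,\qquad \Delta=\sum_{i=1}^K(Y_i-\overline Y)^2,\qquad \Lambda=\Delta+\left(K+\tfrac14\right)V,$$

$$\lambda=\mathbf E\left[\left(1+\frac WV\right)^{-2}\right]\in(0,1),\qquad\text{where } W\sim IG(s,b),$$

and, for $d>0$,

$$\alpha^{-1}=\frac{1+2\Lambda+\lambda d}{1+d},\qquad \gamma=1+2(\lambda d+\Lambda),$$

$$\epsilon=2\int_0^\infty\min\left[IG(s,b;A),\,IG\left(s,b+\tfrac d2;A\right)\right]\Phi\left(-\sqrt{d/A}\right)dA .$$

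His Theorem 4 states that, for all $d>2\Lambda/(1-\lambda)$ and $0<r<1$,

$$\|\mathcal L(x^{(k)})-\pi\|\;\le\;(1-\epsilon)^{rk}+\left(\alpha^{-(1-r)}\gamma^r\right)^k\left(1+\frac{\Lambda}{1-\lambda}+\mathbf Ef(x^{(0)})\right).\tag{1}$$

(The factor $\Phi(-\sqrt{d/A})$ is the mass that $N(-\sqrt{d/K},A/K)$ gives to $(0,\infty)$, as in the last display of the proof of his Lemma 3. The statement of that lemma omits the minus sign. This is a misprint, since $\epsilon$ could then exceed 1.)

## 3. Rates of convergence.

We begin with Doeblin's argument, restricted to measures satisfying a moment bound.

**Proposition 1.** *Let $P$ be a Markov kernel, $f\ge0$ a measurable function, $0<\lambda<1$, $L\ge0$, $d>L/(1-\lambda)$ and $\delta>0$. Let $\mathcal M_d$ be the set of probability measures $\nu$ with $\nu(f)\le d$. Suppose that $Pf\le\lambda f+L$, and that some probability measure $Q$ satisfies*

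$$\nu P\ge\delta Q\qquad\text{for all }\nu\in\mathcal M_d.\tag{2}$$

*Then $\|\nu P^k-\nu'P^k\|\le\rho^k$ for all $\nu,\nu'\in\mathcal M_d$ and $k\ge0$, where*

$$\rho=\max\left(1-\delta,\ \lambda+L/d\right)<1 .$$

**Proof.** For $\nu\in\mathcal M_d$, put

$$R\nu=\frac{\nu P-(1-\rho)Q}{\rho}.$$

This is a probability measure, because $1-\rho\le\delta$. It lies in $\mathcal M_d$, because $(R\nu)(f)\le(\lambda d+L)/\rho\le d$. We may therefore iterate the identity $(\nu-\nu')P=\rho\,(R\nu-R\nu')$ to get

$$(\nu-\nu')P^k=\rho^k\,(R^k\nu-R^k\nu').$$

Two probability measures are at distance at most 1. ∎

For our sampler we take $f$ and $\lambda$ as in Section 2, together with

$$L=\Delta+KV,\qquad \delta=2\int_0^\infty IG(s,b;A)\,\Phi\left(-\sqrt{d/A}\right)dA .$$

Plainly $L\le\Lambda$ and $\delta\ge\epsilon$. The next two lemmas supply the hypotheses of the proposition.

**Lemma 2.** *If $b,s>0$, then $\pi$ is proper, $\pi(f)\le L$, and $Pf\le\lambda f+L$.*

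**Lemma 3.** *If $b,s,d>0$, then (2) holds with this $\delta$, for some probability measure $Q$.*

We can now prove the main result.

**Theorem 4.** *Let $b>0$ and $a>-\frac{K-1}2$. The sampler of Section 2 satisfies the following for all $k\ge0$.*

*(a) If $d>L/(1-\lambda)$ and $\mathbf Ef(x^{(0)})\le d$, then*

$$\|\mathcal L(x^{(k)})-\pi\|\le\rho^k,\qquad \rho=\max(1-\delta,\ \lambda+L/d).$$

*(b) If $d>2\Lambda/(1-\lambda)$ and $0<r<1$, then for every initial distribution,*

$$\|\mathcal L(x^{(k)})-\pi\|\le\max\left\{(1-\epsilon)^{rk},\ \alpha^{-(1-r)k}\left(1+\mathbf Ef(x^{(0)})\right)\right\}.$$

*In particular, since $\gamma\ge1$, Rosenthal's bound (1) holds.*

**Proof.** Part (a) is Proposition 1 with $\nu=\mathcal L(x^{(0)})$ and $\nu'=\pi$.

For (b), we wait until (a) applies. Put $m_j=\mathbf Ef(x^{(j)})$ and $M=1+m_0$, which we may assume finite. The assumption on $d$ gives

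$$\frac{L+\lambda d}{d}\le\frac{1+L+\lambda d}{1+d}\le\alpha^{-1}<1,\tag{3}$$

so $\rho\le\max(1-\epsilon,\alpha^{-1})$.

By Lemma 2, $m_{j+1}\le\lambda m_j+L$. Since $(1+L+\lambda t)/(1+t)$ decreases in $t$, (3) shows that $1+m_{j+1}\le\alpha^{-1}(1+m_j)$ whenever $m_j>d$. Hence there is a first $n$ with $m_n\le d$. It satisfies $\alpha^n\le M$: this is trivial for $n=0$, and otherwise

$$\alpha\le1+d<1+m_{n-1}\le\alpha^{-(n-1)}M .$$

If $n>(1-r)k$, then $\alpha^{-(1-r)k}M\ge1$ and there is nothing to prove. Otherwise $k-n\ge rk$, and part (a), applied from time $n$, gives

$$\|\mathcal L(x^{(k)})-\pi\|\le\rho^{k-n}\le\max\left\{(1-\epsilon)^{rk},\ \alpha^{-k}M\right\}.$$

This implies (b). ∎

As an illustration, take the baseball data of Efron and Morris (1975) and Morris (1983), with the values used by Rosenthal (1996): $K=18$, $V=0.00434$, $\Delta=0.0822$, $a=-1$ and $b=2$. Then $s=7.5$, $L<0.161$, and $\lambda\le V^2\,\mathbf E(W^{-2})=V^2s(s+1)/b^2<0.001$. Choosing $d=1/4$ gives $\lambda+L/d<0.65$.

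Let $Z$ be standard normal and independent of $W$. The function $t\mapsto\Pr(Z^2\le t)$ is concave, and $\mathbf E(d/W)=ds/b=15/16$, so

$$1-\delta=\Pr(Z^2\le d/W)\le\Pr(Z^2\le15/16)<0.67 .$$

Thus, starting from $\theta_i^{(0)}=\overline Y$ for all $i$, part (a) gives

$$\|\mathcal L(x^{(k)})-\pi\|\le(0.67)^k .$$

This is below $0.009$ at $k=12$. Rosenthal reported the same accuracy at $k=140$.

**Remarks.**

(*i*) Condition (2) is stronger than the usual minorization on $\{f\le d\}$, which is (2) for point masses. For a general chain, one can pass from a minorization on a larger level set to (2) by Markov's inequality, at a cost in the constant (cf. Cañizo and Mischler, 2021, Lemma 3.1). Here Jensen's inequality gives (2) at no cost, which is why (1) follows with its original constants. We do not claim a new proof of the general theorem of Rosenthal (1995).

(*ii*) Rosenthal (1996, Theorem 7) also showed that the posterior is improper when $b\le0$, $a\ge1$ and $\Delta\le V$, and he noted that this can be checked by integration. Indeed, the density (4) below is not integrable at $0$ whenever $b\le0$ and $a\ge0$.

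## 4. Appendix: Proofs of computational lemmas.

Translating $\mu$ and all the $Y_i$ and $\theta_i$ by the same amount, we may assume that $\overline Y=0$. Then $f(x)=\sum\theta_i^2$.

**Proof of Lemma 2.** Integrating out $\theta$ makes the $Y_i$ independent $N(\mu,V+A)$. Hence, under $\pi$, we have $\mu\,|\,A\sim N(0,(V+A)/K)$, and $A$ has density proportional to

$$A^{-a-1}e^{-b/A}\,(V+A)^{-(K-1)/2}\,e^{-\Delta/(2(V+A))}.\tag{4}$$

This is at most $A^{-s-1}e^{-b/A}$, so $\pi$ is proper.

Now let $x'$ be drawn from either $\pi$ or $P(x,\cdot)$, and put $B=V/(V+A')$. In both cases, given $(A',\mu')$, the variable $\theta_i'$ has mean $B\mu'+(1-B)Y_i$ and variance $(1-B)V$. Therefore

$$\begin{aligned}\mathbf E\left(f(x')\,|\,A',\mu'\right)&=KB^2\mu'^2+(1-B)^2\Delta+K(1-B)V\\&\le L+B^2\left(K\mu'^2-V-A'\right),\end{aligned}$$

where we used $KBV\ge BV=B^2(V+A')$.

Under $\pi$ we have $\mathbf E(K\mu'^2\,|\,A')=V+A'$, so $\pi(f)\le L$.

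Under $P(x,\cdot)$ we have $\mathbf E(K\mu'^2\,|\,A')=K\overline\theta^2+A'\le f(x)+A'$, so $Pf(x)\le L+f(x)\,\mathbf E(B^2)$. Here $A'$ is distributed as $(1+\frac S{2b})W\ge W$, so $\mathbf E(B^2)\le\lambda$. ∎

**Proof of Lemma 3.** Let $p_x(t,u)$ be the density of $(A',\mu')$ at $(t,u)$, starting from $x$. Since $(b+S/2)^s\ge b^s$ and $S+K(\overline\theta-u)^2=\sum(\theta_i-u)^2$,

$$\begin{aligned}p_x(t,u)&=IG\left(s,b+\tfrac S2;t\right)\sqrt{\frac K{2\pi t}}\;\exp\left(-\frac{K(\overline\theta-u)^2}{2t}\right)\\&\ge IG(s,b;t)\sqrt{\frac K{2\pi t}}\;\exp\left(-\frac{\sum(\theta_i-u)^2}{2t}\right).\end{aligned}$$

If $\nu(f)\le d$, the triangle inequality in $L^2(\nu;\mathbf R^K)$ gives

$$\int\sum(\theta_i-u)^2\,\nu(dx)\le\left(\sqrt d+\sqrt K\,|u|\right)^2 .$$

So, by Jensen's inequality for the exponential function,

$$\int p_x(t,u)\,\nu(dx)\;\ge\;q(t,u):=IG(s,b;t)\sqrt{\frac K{2\pi t}}\;\exp\left(-\frac{(\sqrt d+\sqrt K\,|u|)^2}{2t}\right).$$

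Integrating $q$ over $u$ gives $2\,IG(s,b;t)\,\Phi(-\sqrt{d/t})$, so $q$ has total mass $\delta$. Let $Q$ be the law obtained by drawing $(A',\mu')$ from $q/\delta$, and then $\theta'$ as in the sampler. The last draw does not depend on $x$, so $\nu P\ge\delta Q$. ∎
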